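# A Sharp Series Law for Sibson's α-Mutual Information of Negative Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the Sibson α-Mutual Information carried by each link of a Markov chain, how much can be left between its two ends? For $\alpha>0$ the answer is the minimum over the links. We find the exact answer for every $\alpha<0$, every length and all finite link informations, on standard Borel alphabets. If $-1\le\alpha<0$, the quantity $(e^{(1-\alpha)I_\alpha}-1)^{1/\alpha}$ is superadditive along the chain, and cascades of Z-channels approach equality. If $\alpha\le-1$, a different law holds, and cascades of erasure channels attain it. After $n$ links of information at most $c\in(0,\infty)$, the worst-case dependence is of order $n^\alpha$, both in information and in total variation, and we compute the two leading constants. For a stationary Markov chain, $I_\alpha(X_0,X_n)$ is either infinite for all $n$ or $o(n^\alpha)$, and this rate cannot be improved.

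**Index Terms:** Rényi Divergence, Sibson's Mutual Information, Data Processing, Doeblin Coefficient, Markov Chains

## I. Introduction

Sibson's α-Mutual Information [2], [3] extends Shannon's measure to a one-parameter family, with uses in channel coding and in the study of information leakage [4]. Esposito, Vandenbroucque and Gastpar [1] continued the family to $\alpha<0$. They identified the order $-\infty$ with Maximal Cost Leakage, and proved that every Markov chain $X-Y-Z$ satisfies

$$I_\alpha(X,Z)\le\min\{I_\alpha(X,Y),I_\alpha(Y,Z)\}.\tag{1}$$

For positive orders (1) cannot be improved, because a link may copy its input. For negative orders, copying a non-constant variable costs infinite information. It is thus natural to ask what the best bound on $I_\alpha(X,Z)$ is when only the two numbers on the right of (1) are known.

In this work we answer this question for chains of any length. The answer changes form at $\alpha=-1$, where it is the harmonic law

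$$\frac1{e^{2I_{-1}(X,Z)}-1}\ \ge\ \frac1{e^{2I_{-1}(X,Y)}-1}+\frac1{e^{2I_{-1}(Y,Z)}-1}.\tag{2}$$

It also gives the order an operational meaning: $|\alpha|$ is the exponent of the slowest possible loss of memory along a chain whose links have uniformly bounded $I_\alpha$.

## II. Background and definitions

All alphabets are standard Borel and logarithms are natural. Unless stated otherwise $-\infty<\alpha<0$, and we write

$$p=-\alpha,\qquad q=1+1/p.$$

We use the conventions $0^{-p}=\infty$ and $0\cdot\infty=0$. Hölder's inequality with exponents $q$ and $1+p$ gives, for a measure $\rho$ and $f,w\ge0$,

$$\int f^qw\,d\rho\ \ge\ \Big(\int f\,d\rho\Big)^q\Big(\int w^{-p}d\rho\Big)^{-1/p}.\tag{3}$$

In particular, if $g$ is a probability density with respect to $\rho$, then

$$\int w\,d\rho\ \ge\ \Big(\int g^{1+p}w^{-p}d\rho\Big)^{-1/p}.\tag{4}$$

### A. Sibson's α-Mutual Information – Negative Orders

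For probability measures $Q,P$, let $H(Q\|P)=\int(dQ/dP)^{1+p}dP$ if $Q\ll P$, and $H(Q\|P)=\infty$ otherwise. This quantity is at least $1$ and satisfies data processing [5]. The definition in [1] reads as follows.

**Definition 1.** The information of order $\alpha<0$ is

$$I_\alpha(X,Y)=\frac1{1+p}\log\inf_{Q}H(P_XQ\|P_{XY}),$$

where $Q$ ranges over the laws on the alphabet of $Y$. We will use two increasing functions of it:

$$\chi(X,Y)=e^{(1+p)I_\alpha(X,Y)}-1,\qquad m(X,Y)=1-e^{-qI_\alpha(X,Y)}.$$

They are related by $1+\chi=(1-m)^{-p}$.

Given a law $R$ on the alphabet of $X$, let $\kappa$ be the density of its absolutely continuous part with respect to $P_X$, and put

$$\nu(R)=\Big(\int\kappa^{-p}dP_X\Big)^{-1/p}.$$

By Jensen's inequality $\nu(R)\le1$, with equality only if $R=P_X$. Call a function $u$ *admissible* if it is bounded, non-negative and $\int u\,dP_X=1$. The second part of the next lemma is the closed form of [1], stated for general alphabets.

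**Lemma 1.**

1. $\nu(R)=\inf\{\int u^qdR: u\text{ admissible}\}$.
2. $1-m(X,Y)=\mathbb E[\nu(P_{X|Y})]$. The infimum in Definition 1 is attained when finite, and $I_\alpha$ is additive over independent pairs.

*Proof.* 1): The inequality $\int u^qdR\ge\nu(R)$ is (3). For the converse, take $u$ proportional to $(\kappa+\varepsilon)^{-p}$, and zero on a $P_X$-null set carrying the singular part of $R$. Then $\int u^qdR\le(\int(\kappa+\varepsilon)^{-p}dP_X)^{-1/p}$. Let $\varepsilon\downarrow0$.

2): Only $Q=gP_Y$ can give a finite value. For such $Q$,

$$H(P_XQ\|P_{XY})=\int g(y)^{1+p}\,\nu(P_{X|Y=y})^{-p}\,dP_Y(y).$$

By (4) this is at least $(\mathbb E[\nu(P_{X|Y})])^{-p}$, with equality when $g$ is proportional to $\nu(P_{X|Y=y})$. Additivity follows because $\nu$ is multiplicative on products. ∎

When $I_\alpha(X,Y)<\infty$ and $Q$ is optimal, we call $h(x)=H(Q\|P_{Y|X=x})$ the *cost function* of the link $(X,Y)$. It satisfies

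$$h\ge1,\qquad \mathbb E[h(X)]=1+\chi(X,Y).\tag{5}$$

### B. Information along a Cascade

The closest earlier result concerns the order $-\infty$. On finite alphabets, $e^{-I_{-\infty}}$ is Doeblin's coefficient of the channel restricted to the support of its input. The complement of this coefficient is sub-multiplicative [6, Thm. 1], which gives exponential loss of memory. That argument needs a common minorant of all the rows of the channel. A finite $I_\alpha$ does not supply one, as the Gaussian example in [1] shows.

Strong data-processing inequalities [7], including those for Rényi's and Sibson's measures of positive order [8], [9], use contraction coefficients of the channel. Under input constraints, slower decay is described by the Dobrushin curves of Polyanskiy and Wu [10] and by the Doeblin curves of [11]. Polynomial rates for Markov chains are usually derived from drift conditions [12], from weak Poincaré inequalities [13], or from moment conditions on a specific sampler [14]. Our bounds use only the information of each link under its actual input law. We know of no earlier improvement of (1) of this kind at a finite negative order.

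## III. Series Law

For $m,\chi>0$ define

$$F(m,\chi)=m\Big[1-\big(1+\chi/m\big)^{-1/p}\Big],$$

and let $F=0$ if either argument vanishes. The function $t\mapsto1-(1+t)^{-1/p}$ is increasing, strictly concave and zero at the origin. Hence $F$ is strictly increasing in each positive argument.

**Theorem 1.** Let $\alpha<0$ and let $X_0-X_1-\dots-X_n$ be a Markov chain with $I_\alpha(X_{i-1},X_i)=c_i\in(0,\infty)$. Put $\chi_i=e^{(1+p)c_i}-1$.

1. If $-1\le\alpha<0$, then
$$\chi(X_0,X_n)\le\Big(\sum_{i=1}^n\chi_i^{-1/p}\Big)^{-p}.\tag{6}$$
2. If $\alpha\le-1$, then
$$m(X_0,X_n)\le m_n,\qquad\text{where } m_0=1,\quad m_i=F(m_{i-1},\chi_i).\tag{7}$$

For every $n$ and $c_1,\dots,c_n$, each right-hand side is the supremum over all such chains.

If some $c_i$ is zero, the two ends are independent by (1). The next three subsections prove the theorem.

### A. Orders $-1\le\alpha<0$

The idea is to cut the chain at a randomly chosen link and to optimise the probabilities of the cuts. It resembles Blachman's proof of the Fisher information inequality [15], with a bound of von Bahr–Esseen type [16] in place of orthogonality.

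*Proof of (6).* By induction and (1), it suffices to consider a chain $X-Y-Z$. Let $Q_1,Q_2$ be optimal for the two links, and set

$$a=\frac{d(P_XQ_1)}{dP_{XY}}(X,Y),\qquad b=\frac{d(P_YQ_2)}{dP_{YZ}}(Y,Z).$$

Then $\mathbb E[a]=1$ and, by the Markov property, $\mathbb E[b\mid X,Y]=1$. Moreover $\mathbb E[a^{1+p}]=1+\chi_1$ and $\mathbb E[b^{1+p}]=1+\chi_2$.

Under each of the laws $aP_{XYZ}$ and $bP_{XYZ}$, the variable $X$ has law $P_X$ and is independent of $Z$. The same is therefore true under any mixture of the two. For $\lambda,\mu>0$ with $\lambda+\mu=1$, data processing for $H$ gives

$$1+\chi(X,Z)\le\mathbb E[(\lambda a+\mu b)^{1+p}].$$

Let $G(s,t)=(s+t)^{1+p}-s^{1+p}-t^{1+p}$. Since $p\le1$,

$$\partial_t^2G=p(1+p)\big[(s+t)^{p-1}-t^{p-1}\big]\le0,$$

so $G$ is concave in each variable separately. Applying Jensen's inequality first conditionally on $(X,Y)$, and then to $a$, we get

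$$\mathbb E[G(\lambda a,\mu b)]\le\mathbb E[G(\lambda a,\mu)]\le G(\lambda,\mu)=1-\lambda^{1+p}-\mu^{1+p}.\tag{8}$$

Consequently $\chi(X,Z)\le\lambda^{1+p}\chi_1+\mu^{1+p}\chi_2$. Choosing $(\lambda,\mu)$ proportional to $(\chi_1^{-1/p},\chi_2^{-1/p})$ gives (6). ∎

### B. Orders $\alpha\le-1$

Here $1<q\le2$. In general $R$ does not dominate $\nu(R)P_X$. The next lemma says that, for our purposes, it behaves as if it did.

**Lemma 2.** Let $p\ge1$, let $u$ be admissible and write $\nu=\nu(R)$. There is a number $v\ge0$ such that

$$\int u\,dR\le\nu+(1-\nu)v,\qquad \int u^qdR\ge\nu+(1-\nu)v^q.\tag{9}$$

One may take $v=(\int u\,dR-\nu)_+/(1-\nu)$ if $\nu<1$, and $v=0$ if $\nu=1$.

*Proof.* The first inequality holds by construction, since $\nu=1$ forces $R=P_X$. If $v=0$, the second is Lemma 1. Assume then that $v>0$, and let

$$\phi(t)=t^q-v^q-qv^{q-1}(t-v)\ge0,\qquad t\ge0.$$

We claim that $\phi^{1/q}$ is convex. By scaling we may take $v=1$. Away from $t=0$ and $t=1$, the second derivative of $\phi^{1/q}$ has the sign of

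$$\phi\phi''-\frac{q-1}{q}(\phi')^2=q(q-1)\big[(2-q)t^{q-1}+(q-1)t^{q-2}-1\big].$$

The weights $2-q$ and $q-1$ are non-negative and sum to one, and $(2-q)(q-1)+(q-1)(q-2)=0$. The bracket is thus non-negative by the weighted arithmetic–geometric mean inequality. Since $\phi^{1/q}$ is continuous and has its minimum at $t=1$, it is convex on all of $[0,\infty)$.

By (3) and Jensen's inequality,

$$\int\phi(u)\,dR\ge\nu\Big(\int\phi(u)^{1/q}dP_X\Big)^q\ge\nu\,\phi(1).$$

Substituting $\int u\,dR-v=\nu(1-v)$ into this inequality gives the second part of (9). ∎

**Proposition 1.** Let $p\ge1$ and let $X-Y-Z$ be a Markov chain with $m=m(X,Y)>0$ and $I_\alpha(Y,Z)<\infty$. Let $h$ be the cost function of $(Y,Z)$. There is a measure $\rho\le P_Y$ of total mass $m$ such that

$$m(X,Z)\le m-m^q\Big(\int h\,d\rho\Big)^{-1/p}.\tag{10}$$

*Proof.* Write $\nu(y)=\nu(P_{X|Y=y})$ and $\rho=(1-\nu)P_Y$. The mass of $\rho$ is $m$ by Lemma 1. Let $k(y,z)$ be the density of the absolutely continuous part of $P_{YZ}$ with respect to $P_YP_Z$, and put

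$$A(z)=\int k(y,z)^{-p}d\rho(y).$$

For almost every $z$,

$$P_{X|Z=z}=\int P_{X|Y=y}\,dP_{Y|Z=z}(y),\qquad P_{Y|Z=z}\ge k(\cdot,z)P_Y.$$

Fix such a $z$ and an admissible $u$. Let $v(y)$ be given by Lemma 2 for $R=P_{X|Y=y}$. Averaging the first part of (9) over $P_Y$ shows that $\int v\,d\rho\ge m$. Averaging the second part over $P_{Y|Z=z}$, and then using (3), yields

$$\begin{aligned}
\int u^qdP_{X|Z=z}&\ge\mathbb E[\nu(Y)\mid Z=z]+\int v(y)^qk(y,z)\,d\rho(y)\\
&\ge\mathbb E[\nu(Y)\mid Z=z]+m^qA(z)^{-1/p}.
\end{aligned}$$

Take the infimum over $u$ and integrate over $z$. By Lemma 1,

$$1-m(X,Z)\ge1-m+m^q\int A^{-1/p}dP_Z.$$

Finally, let $gP_Z$ be the optimal law for $(Y,Z)$. Then $h(y)=\int g(z)^{1+p}k(y,z)^{-p}dP_Z(z)$ almost surely, and (4) gives

$$\int A^{-1/p}dP_Z\ge\Big(\int g^{1+p}A\,dP_Z\Big)^{-1/p}=\Big(\int h\,d\rho\Big)^{-1/p}.\qquad∎$$

*Proof of (7).* Since $\rho\le P_Y$, (5) implies $\int h\,d\rho\le m+\chi(Y,Z)$. Hence (10) gives

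$$m(X,Z)\le F\big(m(X,Y),\chi(Y,Z)\big).$$

This also holds when $m(X,Y)=0$, by (1). Now $m(X_0,X_1)=F(1,\chi_1)$ and $F$ is increasing, so (7) follows by induction. ∎

### C. Extremal Chains

In both examples below, the rows of each channel have a single output symbol in common. The optimal $Q$ must then be the point mass at that symbol.

**Example 1 (Erasures).** Let $X_0$ be a uniform bit. Link $i$ erases a bit with probability $\varepsilon_i$ and leaves the erasure symbol unchanged. Let $m_i$ be the probability that $X_i$ is not erased. Then

$$m(X_0,X_i)=m_i,\qquad\chi(X_{i-1},X_i)=m_{i-1}(\varepsilon_i^{-p}-1).$$

Choosing $\varepsilon_i=(1+\chi_i/m_{i-1})^{-1/p}$ gives the prescribed link informations, and $m_i=F(m_{i-1},\chi_i)$. Thus (7) holds with equality.

**Example 2 (Z-channels).** Let $X_0\sim\mathrm{Ber}(\eta_0)$ with $0<\eta_0<1$. Link $i$ turns $1$ into $0$ with probability $\varepsilon_i$ and leaves $0$ unchanged. With $\eta_i=\mathbb P(X_i=1)$,

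$$\chi(X_{i-1},X_i)=\eta_{i-1}(\varepsilon_i^{-p}-1),\qquad\chi(X_0,X_n)=\eta_0\big[(1-\eta_n/\eta_0)^{-p}-1\big].$$

Choose $\varepsilon_i=(1+\chi_i/\eta_{i-1})^{-1/p}$, so that $\eta_i=F(\eta_{i-1},\chi_i)$. As $\eta_0\to0$ we have $\varepsilon_i\sim(\eta_0/\chi_i)^{1/p}$, and so

$$1-\eta_n/\eta_0\sim\eta_0^{1/p}\sum_i\chi_i^{-1/p}.\tag{11}$$

Hence $\chi(X_0,X_n)$ tends to the right-hand side of (6). This completes the proof of Theorem 1.

**Remark 1.** The erasure formula displayed in [1, Example 2] is the continuation of the one for positive orders. At negative orders the zero entries of the channel matter, and Definition 1 gives $I_\alpha(X,Y)=\frac{\alpha}{1-\alpha}\log\varepsilon$ for erasure probability $\varepsilon$.

## IV. Properties

At $\alpha=-1$ we have $1/F(m,\chi)=1/m+1/\chi$, so both parts of Theorem 1 reduce to (2). As $\alpha\to-\infty$ with the $c_i$ fixed, $m_n\to\prod_i(1-e^{-c_i})$, which is Doeblin's law. In between, the order of the links can matter. For $\alpha=-2$, the pair $(\chi_1,\chi_2)=(3,8)$ gives $m_2\approx0.379$, while $(8,3)$ gives $m_2\approx0.382$.

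**Theorem 2.** Let $n\ge2$ and $c,c_1,\dots,c_n\in(0,\infty)$.

1. For $\alpha>0$, there is a chain with link informations $c_i$ and $I_\alpha(X_0,X_n)=\min_ic_i$.
2. For $\alpha<0$, let $\Phi$ be the bound on $I_\alpha(X_0,X_n)$ given by Theorem 1. Then $\Phi<\min_ic_i$. The set of possible values of $I_\alpha(X_0,X_n)$ is $[0,\Phi]$ if $\alpha\le-1$, and $[0,\Phi)$ if $-1<\alpha<0$.
3. For $\alpha<0$, let $\mathcal C_n(c)$ be the class of chains with $n$ links, each having $I_\alpha\le c$. Then
$$\lim_{n\to\infty}n^p\sup_{\mathcal C_n(c)}I_\alpha(X_0,X_n)=\frac{\max\{1,p\}^{1+p}}{1+p}\big(e^{(1+p)c}-1\big).$$
4. Over the same class, the supremum of $I_\gamma(X_0,X_n)$ is $\Theta(n^\alpha)$ for $\gamma\in[\alpha,0)\cup(0,1)$. It is infinite for $\gamma<\alpha$ and for $\gamma\ge1$.

*Proof.* 1): For $\alpha>0$, $I_\alpha(U,U)$ is the Rényi entropy of order $1/\alpha$, which takes every non-negative value. Take independent $U,V_1,\dots,V_n$ with entropies $\min_jc_j$ and $c_i-\min_jc_j$ respectively. Let $V_0,V_{n+1}$ be constant and put $X_i=(U,V_i,V_{i+1})$. Link $i$ shares $(U,V_i)$, and the two ends share only $U$.

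2): The inequality $\Phi<\min_ic_i$ is clear from (6). For (7), it follows from $F(m,\chi)<m$ and the strict monotonicity of $F$.

If $p<1$, then $G(\cdot,\mu)$ is strictly concave. Also $a$ is non-constant when $\chi_1>0$. The second inequality in (8) is therefore strict, and $\Phi$ is not attained. If $p\ge1$, Example 1 attains it.

For the smaller values, take Example 1 or 2 with link informations $tc_i$, where $0\le t\le1$. Run it in parallel with an independent chain $(B_i,A_{i+1})_{0\le i\le n}$. Here $B_0,A_{n+1}$ are constant, and the pairs $(A_i,B_i)$ are independent with $I_\alpha(A_i,B_i)=(1-t)c_i$. By additivity, the combined links have informations $c_i$. The second chain has independent ends, so the end-to-end information is that of the example. This is continuous in $t$ and vanishes at $t=0$.

3): Put $\chi=e^{(1+p)c}-1$. For $p\le1$, the supremum equals $\log(1+\chi n^{-p})/(1+p)$.

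For any $p>0$, the recursion $m_i=F(m_{i-1},\chi)$ started from a positive value decreases to zero. It satisfies $m_i^{-1/p}-m_{i-1}^{-1/p}\to\chi^{-1/p}/p$, and therefore

$$n^pm_n\to p^p\chi.\tag{12}$$

For $p\ge1$, the supremum equals $-\frac1q\log(1-m_n)$, and the claim follows.

4): For $\gamma\in[\alpha,0)$ we have $I_\gamma\le I_\alpha$ [1, Thm. 3]. For $\gamma\in(0,1)$, skew symmetry and monotonicity of Rényi's divergence [5] give $I_\gamma\le\frac{\gamma}{1-\gamma}\,qI_\alpha$. These prove the upper bounds.

In Example 1, $I_\gamma(X_0,X_n)$ equals $\frac{\gamma}{1-\gamma}\log(1-m_n)$ for $\gamma<0$. For $0<\gamma<1$ it equals $\frac\gamma{\gamma-1}\log(1-m_n+2^{(\gamma-1)/\gamma}m_n)$. Both are of order $n^{-p}$ by (12).

Replacing the bit by a uniform variable on $M$ letters leaves the link informations unchanged. It gives Shannon information $m_n\log M$, which settles $\gamma\ge1$. For $\gamma<\alpha$, in Example 2,

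$$e^{(1-\gamma)I_\gamma(X_0,X_n)}-1=\eta_0\big[(1-\eta_n/\eta_0)^\gamma-1\big],$$

which diverges as $\eta_0\to0$ by (11). ∎

**Table I.** Worst-case cascades, for finite non-zero link informations.

| Order | $\alpha\le-1$ | $-1\le\alpha<0$ | $\alpha>0$ |
|---|---|---|---|
| Exact law | recursion (7) | power sum (6) | minimum |
| Extremal links | erasure channels | Z-channels, in the limit | copies |
| $I_\alpha$ after $n$ equal links | $\Theta(n^\alpha)$ | $\Theta(n^\alpha)$ | no decay |

## V. Total Variation

Let $T(X,Y)=\|P_{XY}-P_XP_Y\|_{TV}\in[0,1]$. Pinsker's inequality and Theorem 2 only bound $T(X_0,X_n)$ by a multiple of $n^{\alpha/2}$. To obtain the true rate we adapt the coupling argument of [10].

**Lemma 3.** Let $X-Y-Z$ be a Markov chain with $I_\alpha(Y,Z)<\infty$, and let $h$ be the cost function of $(Y,Z)$. There is a measure $\Lambda$ on pairs $(y,y')$, of total mass $T(X,Y)$ and with both marginals at most $P_Y$, such that

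$$T(X,Y)-T(X,Z)\ge\int\big(h(y)+h(y')\big)^{-1/p}d\Lambda.\tag{13}$$

*Proof.* Let $\xi_x^\pm$ be the positive and negative parts of $P_{Y|X=x}-P_Y$, and let $t(x)$ be their common mass. Define

$$\Lambda=\int_{\{t>0\}}\frac{\xi_x^+\otimes\xi_x^-}{t(x)}\,dP_X(x).$$

Its mass is $T(X,Y)$. The marginals are at most $P_Y$ because $\xi_x^+\le P_{Y|X=x}$ and $\xi_x^-\le P_Y$. With $W_y=P_{Z|Y=y}$, the triangle inequality gives

$$T(X,Z)\le\int\|W_y-W_{y'}\|_{TV}\,d\Lambda.$$

Let $w,w',g$ be densities of $W_y$, $W_{y'}$ and the optimal $Q$ with respect to a common measure. Since $\min(w,w')^{-p}\le w^{-p}+(w')^{-p}$, (4) yields

$$1-\|W_y-W_{y'}\|_{TV}=\int\min(w,w')\ge\big(h(y)+h(y')\big)^{-1/p}.\qquad∎$$

**Theorem 3.** Let $\alpha<0$. Every Markov chain with finite link informations $c_1,\dots,c_n$ satisfies

$$T(X_0,X_n)\le2p^p\Big(\sum_{i=1}^ne^{-qc_i}\Big)^{-p}.\tag{14}$$

Moreover, for $0<c<\infty$,

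$$\lim_{n\to\infty}n^p\sup_{\mathcal C_n(c)}T(X_0,X_n)=2p^p\big(e^{(1+p)c}-1\big).$$

*Proof.* Write $T_i=T(X_0,X_i)$, which is non-increasing in $i$, and assume $T_n>0$. Apply Lemma 3 to $X_0-X_{i-1}-X_i$. By (5), $\int(h(y)+h(y'))\,d\Lambda\le2\chi_i+2T_{i-1}$. Jensen's inequality in (13) then gives

$$T_{i-1}-T_i\ge T_{i-1}^q(2\chi_i+2T_{i-1})^{-1/p}.$$

By convexity, $T_i^{-1/p}-T_{i-1}^{-1/p}\ge\frac1pT_{i-1}^{-q}(T_{i-1}-T_i)$. Summing over $i$,

$$T_n^{-1/p}\ge\frac1p\sum_{i=1}^n(2\chi_i+2T_{i-1})^{-1/p}.\tag{15}$$

Using $T_{i-1}\le1$ gives (14). Inserting (14) back into (15) shows that the upper limit is at most $2p^p\chi$, where $\chi=e^{(1+p)c}-1$.

In Example 2 with all $c_i=c$, we have $T_n=2(1-\eta_0)\eta_n$. By (12), $n^pT_n\to2(1-\eta_0)p^p\chi$. Letting $\eta_0\to0$ gives the matching lower bound. ∎

## VI. Stationary Chains

For a stationary Markov chain, some dependence coefficients decay exponentially as soon as they decay at all. Others, including $T$, can decay arbitrarily slowly [18]. The negative orders force a polynomial rate.

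**Theorem 4.** Let $\alpha<0$.

1. If a stationary Markov chain has $I_\alpha(X_0,X_k)<\infty$ for some $k\ge1$, then
$$I_\alpha(X_0,X_n)=o(n^{-p})\qquad\text{and}\qquad\sum_{n\ge1}n^{p-1}T(X_0,X_n)<\infty.$$
2. Let $(\varepsilon_n)$ be positive and non-increasing with limit zero. There are a constant $C>0$ and a stationary reversible chain on a countable set, with $I_\alpha(X_0,X_1)<\infty$, such that $I_\alpha(X_0,X_n)\ge C\varepsilon_nn^{-p}$ for all $n\ge1$.
3. Let $(t_n)$ be positive and non-increasing with $\sum_nn^{p-1}t_n<\infty$. There are a constant $C>0$ and a chain of the same kind such that $T(X_0,X_n)\ge Ct_n$ for all $n\ge1$.

*Proof.* 1): Both quantities are non-increasing in $n$. Passing to every $k$-th variable, we may assume $k=1$. Let $\pi$ be the stationary law and $h\in L^1(\pi)$ the cost function of one link.

*Information, $p\ge1$.* Put $m_n=m(X_0,X_n)$. It tends to zero by Theorem 2, and we may assume that it is always positive. Proposition 1 and convexity give

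$$m_{n+1}^{-1/p}-m_n^{-1/p}\ge\frac1p\Big(\int h\,d\rho_n\Big)^{-1/p},$$

where $\rho_n\le\pi$ has mass $m_n$. As $h$ is integrable, the right-hand side tends to infinity. Hence $n^pm_n\to0$.

*Information, $p<1$.* Put $r=1+p\in(1,2)$. Let $a_i$ be the density $d(\pi Q)/dP_{X_0X_1}$, for the optimal $Q$, evaluated at $(X_{i-1},X_i)$. The variables $d_i=a_i-1$ are stationary martingale differences in $L^r$. Let $S_n=\sum_{i\le n}d_i$.

As in Section III-A, reweighting the chain by $\frac1n\sum_ia_i$ makes $X_0$ and $X_n$ independent and preserves the law of $X_0$. Since $(1+t)^r\le1+rt+|t|^r$ for $t\ge-1$,

$$\chi(X_0,X_n)\le\mathbb E[(1+S_n/n)^r]-1\le n^{-r}\,\mathbb E|S_n|^r.$$

It remains to show that $\mathbb E|S_n|^r=o(n)$, which we do by a standard truncation [17]. Write $d_i=d_i'+d_i''$, where

$$d_i'=\min(a_i,L)-\mathbb E[\min(a_i,L)\mid X_{i-1}].$$

By orthogonality, $\|\sum_id_i'\|_r\le L\sqrt n=o(n^{1/r})$. The von Bahr–Esseen inequality for martingale differences [16] gives $\mathbb E|\sum_id_i''|^r\le2n\,\mathbb E|d_1''|^r$. Since $\mathbb E|d_1''|^r\to0$ as $L\to\infty$, the claim follows.

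*Total variation.* Put $T_n=T(X_0,X_n)$. For $j\ge0$ let

$$\sigma_j=\inf\{s:\pi(h>s)\le2^{-j-3}\}.$$

Integrability of $h$ gives $\sum_j2^{-j}\sigma_j<\infty$. Let $N_j$ be the number of $n\ge0$ with $2^{-j-1}<T_n\le2^{-j}$.

For such an $n$, the measure $\Lambda$ of Lemma 3 gives mass at least $2^{-j-2}$ to the set where $h(y),h(y')\le\sigma_j$. Thus $T_n-T_{n+1}\ge2^{-j-2}(2\sigma_j)^{-1/p}$. These decrements sum to at most $2^{-j}$, so $N_j\le4(2\sigma_j)^{1/p}$.

Let $M_j=N_0+\dots+N_j$. Summing a geometric series shows that $M_j^p\le C_p\max_{i\le j}2^{(j-i)/2}N_i^p$. With constants depending only on $p$, we conclude that

$$\sum_{n\ge1}n^{p-1}T_n\le C_p'\sum_j2^{-j}M_j^p\le C_p''\sum_i2^{-i}N_i^p<\infty.$$

2) and 3): Let $\pi$ be a law on $\{0,1,2,\dots\}$ with $\pi_0=1/2$ and $\sum_jj^p\pi_j<\infty$. Fix $\theta\in(0,1/4]$, and put $s_0=1$ and $s_j=\theta/j$ for $j\ge1$. Define

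$$W(j,\cdot)=(1-s_j)\delta_j+s_jQ,\qquad Q_j\propto\pi_js_j.$$

This kernel is reversible with respect to $\pi$. Since $W(j,\cdot)\ge s_jQ$,

$$1+\chi(X_0,X_1)\le\sum_j\pi_js_j^{-p}<\infty.$$

For $j\ge n$, the chain started at $j$ moves during the first $n$ steps with probability at most $n\theta/j$. In particular $W^n(j,0)\le n\theta/j\le1/4$.

For 3), take $\pi_j\propto t_j-t_{j+1}$ for $j\ge1$. The moment condition follows from summation by parts, and

$$T(X_0,X_n)\ge\sum_{j\ge n}\pi_j\big(\pi_0-W^n(j,0)\big)\ge\frac{t_n}{8t_1}.$$

For 2), take $\pi_j\propto j^{-p}(\varepsilon_j-\varepsilon_{j+1})$ for $j\ge1$. Let $\psi(t)=t^{-p}-1+p(t-1)\ge0$, and choose $\theta$ so small that $\psi(t)\ge t^{-p}/2$ on $(0,2\theta]$. The law of $X_0$ given $X_n=0$ has density $2W^n(\cdot,0)$ with respect to $\pi$. Writing $\nu_n=\nu(P_{X_0|X_n=0})$,

$$\nu_n^{-p}-1=\sum_j\pi_j\psi\big(2W^n(j,0)\big)\ge\frac{(2\theta n)^{-p}}2\sum_{j\ge n}j^p\pi_j=C'\varepsilon_nn^{-p}.$$

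By Lemma 1, $qI_\alpha(X_0,X_n)\ge m(X_0,X_n)\ge(1-\nu_n)/2$. The claim follows because $\varepsilon_nn^{-p}$ is bounded. ∎

**Remark 2.** The order $-1$ is a threshold here too. If $\alpha\le-1$, part 1 gives $\sum_nT(X_0,X_n)<\infty$, so the strong mixing coefficients are summable. Ibragimov's theorem [19] then gives the central limit theorem at scale $\sqrt n$, with possibly zero variance, for every bounded function of the chain.

If $-1<\alpha<0$, take the chain of part 3 with $t_n=n^{-s}$ and $p<s<1$. It avoids the state $0$ for $n$ steps with probability at least a multiple of $n^{-s}$. The number of visits to $0$ has mean $n/2$, so its variance is at least a multiple of $n^{2-s}$, which is superlinear.

## VII. Conclusion

We determined the exact data-processing law for Sibson's α-Mutual Information at every finite negative order. It is a power sum for $-1\le\alpha<0$ and an erasure recursion for $\alpha\le-1$, and it recovers Doeblin's law as $\alpha\to-\infty$. A uniform bound on the link informations forces loss of memory at rate $n^\alpha$, with no assumption of homogeneity or minorisation.

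For total variation we found the leading constant, but not the exact worst case at each length. That problem remains open, as does the exact law when different links are measured at different orders.

## References

[1] A. R. Esposito, A. Vandenbroucque and M. Gastpar, "On Sibson's α-mutual information," arXiv:2202.03951, 2022.

[2] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 14, 1969.

[3] S. Verdú, "α-mutual information," *Information Theory and Applications Workshop*, 2015.

[4] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[7] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

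[8] A. R. Esposito, D. Wu and M. Gastpar, "On conditional Sibson's α-mutual information," arXiv:2102.00720, 2021.

[9] A. Vandenbroucque, A. R. Esposito and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570, 2026.

[10] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] D. Lee, W. Lu, A. Makur and J. Singh, "Doeblin curves," arXiv:2606.19859, 2026.

[12] S. F. Jarner and G. O. Roberts, "Polynomial convergence rates of Markov chains," *Ann. Appl. Probab.*, vol. 12, 2002.

[13] C. Andrieu, A. Lee, S. Power and A. Q. Wang, "Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC," *Ann. Statist.*, vol. 50, 2022.

[14] A. Daeijavad and S. Asoodeh, "Local and global contraction principles for MCMC mixing," arXiv:2606.03033, 2026.

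[15] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[16] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[17] Y. S. Chow, "On the $L_p$-convergence for $n^{-1/p}S_n$, $0<p<2$," *Ann. Math. Statist.*, vol. 42, 1971.

[18] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surv.*, vol. 2, 2005.

[19] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory Probab. Appl.*, vol. 7, 1962.
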